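# Mean-square Stabilizable Regions of Non-minimum Phase Networked Feedback Systems Approximate Every Lower Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which sets of packet dropout probabilities can be the mean-square stabilizable region of a plant controlled by linear time invariant (LTI) output feedback over $r\ge2$ independent channels. We consider the class studied by Su, Lu, Wu, Fu and Chen: square plants of relative degree one with one non-minimum phase zero in each input channel. Every stabilizable region is a lower set, that is, it is closed under decreasing the probabilities. We prove that this is the only restriction, up to an arbitrarily small error $\varepsilon$. One fixed choice of unstable poles, non-minimum phase zeros and Wonham hyper-rectangles yields every lower set within $\varepsilon$ when the pole directions are varied. In particular, the blocking packet dropout probability can be near one while the largest hyper-rectangle has volume near zero. The result fails if one channel has no zero. For fixed $r$, the number of unstable poles used, $O(\varepsilon^{-(r-1)})$, is optimal in this class up to a logarithmic factor. When $r$ is part of the input, the logarithm of the largest blocking probability is NP-hard to approximate within any constant factor.

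**Key words:** networked control, mean-square stabilization, non-minimum phase zero, pole direction, universality

## 1 Introduction

A central aim in networked control is to express the channel quality needed for stabilization through a few characteristics of the plant. For one fading channel and state feedback, Elia [5] showed that the product of the unstable poles is the only characteristic that matters. Xiao, Xie and Qiu [14] found the same for the total capacity of parallel channels among which capacity can be allocated. For output feedback, Qi, Chen, Su and Fu [10] obtained an explicit condition for scalar plants and a generalized eigenvalue test for minimum phase multivariable plants. Regions of admissible signal-to-noise ratios for additive noise channels were studied in [12].

Su, Lu, Wu, Fu and Chen [11] treated packet dropping channels and plants with one non-minimum phase zero per input. They described the stabilizable region as a union over diagonal scalings and observed that it need not be convex. They found explicit hyper-rectangles in it, one for each Wonham decomposition [13], which depend only on the zeros and on the assignment of unstable poles to inputs. They also introduced the blocking packet dropout probability, the product of the individual probabilities. For minimum phase plants its supremum is the volume of any of the hyper-rectangles. For non-minimum phase plants they proved that the largest volume can be approached, and described it as an upper bound. Li, Lu and Su [7] later gave a linear matrix inequality (LMI) test for the same class. These works test a given plant. To our knowledge, none determines which regions occur.

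In this work we determine these regions up to arbitrarily small error, for LTI controllers and the plant class of [11]. For $r\ge 2$, every lower set occurs, and it does so with the same unstable poles, zeros and hyper-rectangles (Theorem 1). Hence no description in terms of these data can approximate the region throughout the class, and the largest volume is not an upper bound on the blocking probability. We then show that a zero in every channel is necessary and that the number of poles is nearly optimal (Theorem 2). Finally, we show that the largest blocking probability is hard to approximate even on a logarithmic scale (Theorem 3). Unlike the recent hardness results for static output feedback, such as [1], this concerns a class where stabilizability at given probabilities is an LMI problem.

Section 2 states the problem. Section 3 expresses the region through pole directions. Section 4 contains the main results and an example, and Section 5 concludes. The longer proofs are in the appendices.

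We write $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the vector of ones, and $[N]=\{1,\dots,N\}$. Inequalities between vectors hold in every coordinate. The Euclidean norm is $|\cdot|$, the $\mathcal H_2$ norm is $\|\cdot\|_2$, and $\rho$ is the spectral radius. The set $\mathcal{RH}_\infty$ consists of the proper real rational matrices without poles in $|z|\ge1$. For real $\lambda$ with $|\lambda|>1$, let
$$m_\lambda(z)=\frac{z-\lambda}{\lambda z-1},$$
and let $m_S=\prod_{\lambda\in S}m_\lambda$.

## 2 Problem Formulation

A strictly proper discrete-time plant $G$ with $r$ inputs is controlled by a proper finite-dimensional LTI controller, which measures the plant output directly. The $j$-th control signal is replaced by zero with probability $p_j\in(0,1)$, independently across channels and time. The loop is *mean-square stable* if the second moments of the plant and controller states tend to zero from every initial state.

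Absorb the mean channel gains $1-p_j$ into the controller, call the result $K$, and put
$$T=(I-KG)^{-1}KG,\qquad \hat T=\big[\|T_{kj}\|_2^2\big]_{k,j},\qquad \Sigma=\operatorname{diag}\Big\{\frac{p_j}{1-p_j}\Big\}.$$

**Lemma 1** ([8]; see also [11, Lemma 1]). *The loop is mean-square stable if and only if $K$ internally stabilizes $G$ and $\rho(\hat T\Sigma)<1$.*

Let $\mathcal P(G)\subset(0,1)^r$ be the set of $p=(p_1,\dots,p_r)$ for which such a controller exists. The largest blocking probability is
$$\beta(G)=\sup_{p\in\mathcal P(G)}\ \prod_{j=1}^rp_j .$$
We work under the assumption of [11], with its implicit nondegeneracy conditions written out.

**Assumption 1.** *The plant is $G=G_0\operatorname{diag}\{g_1,\dots,g_r\}$, where $g_j=1-z_jz^{-1}$, $z_j$ is real and $|z_j|>1$. The real square matrix $G_0$ is minimum phase with relative degree one: $zG_0$ is proper and $(zG_0)^{-1}\in\mathcal{RH}_\infty$. It has no pole on the unit circle or at any $z_j$.*

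A set $\mathcal D\subset(0,1)^r$ is a *lower set* if $p\in\mathcal D$ and $0<p'\le p$ imply $p'\in\mathcal D$. By Lemma 1, $\mathcal P(G)$ is a lower set for every plant.

**Definition 1.** *Lower sets $\mathcal D$ and $\mathcal D'$ are $\varepsilon$-close if, whenever $p$ and $p+\varepsilon\mathbf 1$ lie in $(0,1)^r$,*
$$p+\varepsilon\mathbf 1\in\mathcal D\ \Rightarrow\ p\in\mathcal D',\qquad\quad p+\varepsilon\mathbf 1\in\mathcal D'\ \Rightarrow\ p\in\mathcal D .$$

Thus, along every line parallel to $\mathbf 1$, the two boundaries differ by at most $\varepsilon$ in each coordinate.

## 3 Pole Directions and Scaled Inner Factors

Let $G$ satisfy Assumption 1. Let $C(zI-A)^{-1}B$ be a minimal realization of its antistable part, with $B=[b_1\ \cdots\ b_r]$. Its order $n$ is the number of unstable poles.

A *scaling* is a vector $v>0$, and we write $V=\operatorname{diag}\{v_1,\dots,v_r\}$. Call a vector $h\in\mathcal{RH}_\infty$ *admissible for channel $j$* if
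$$Gh\in\mathcal{RH}_\infty,\qquad h(\infty)=h(z_j)=e_j .$$
Define the *corner* $q(v)\in(0,1]^r$ by
$$\frac1{q_j(v)}=\min\Big\{\sum_{k=1}^r\frac{v_j^2}{v_k^2}\|h_k\|_2^2:\ h\text{ admissible for channel }j\Big\}.\tag{1}$$
Let $\Theta$ be a square inner matrix such that
$$\{V^{-1}h:\ h,\ Gh\in\mathcal{RH}_\infty\}=\Theta\,\mathcal{RH}_\infty .$$
One such matrix is the inner factor of $V^{-1}M_R$, where $G=N_RM_R^{-1}$ is a right coprime factorization.

The next lemma restates [11, Theorem 1] and [7, Theorem 3]. Appendix A gives a short proof.

**Lemma 2.** *The region is $\mathcal P(G)=\bigcup_{v>0}\{p:\ 0<p<q(v)\}$, and*
$$\frac1{q_j(v)}=|\Theta(\infty)^{-1}e_j|^2+(z_j^2-1)\,\big|\big(\Theta(z_j)^{-1}-\Theta(\infty)^{-1}\big)e_j\big|^2,\tag{2}$$
$$\frac1{q_j(v)}=1+v_j^2\,c_j^TW(v)^{-1}c_j .\tag{3}$$
*Here $c_j=m_{z_j}(A)^{-1}b_j$, $W(v)=\sum_kv_k^2W_k$, and $AW_kA^T-W_k=b_kb_k^T$.*

*The lemma remains true if some $g_j$ are replaced by $1$. For those $j$, omit the condition at $z_j$ and the second term of (2), and take $c_j=b_j$.*

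By a Schur complement, (3) makes membership in $\mathcal P(G)$ an LMI problem in $v_1^2,\dots,v_r^2$, as in [7, 10]. We will use instead that each corner also excludes points.

**Lemma 3.** *If $p\ge q(v)$ for some $v$, then $p\notin\mathcal P(G)$.*

*Proof.* Given another scaling $v'$, choose $j$ maximizing $v'_j/v_j$. Then $v'_j/v'_k\ge v_j/v_k$ for all $k$. By (1), $q_j(v')\le q_j(v)\le p_j$, so $p<q(v')$ fails. ∎

Suppose now that the unstable poles $\lambda_1,\dots,\lambda_n$ are real and distinct. Take $A=\operatorname{diag}\{\lambda_i\}$, and call the $i$-th row $\eta_i^T$ of $B$ the *direction* of $\lambda_i$. Part (b) below is the classical Blaschke–Potapov product.

**Lemma 4.** *(a) Take real $z_1,\dots,z_r$ and distinct real $\lambda_1,\dots,\lambda_n$, all of modulus greater than one, with $\lambda_i\ne z_j$. For any nonzero $\eta_1,\dots,\eta_n\in\mathbb R^r$, some plant satisfying Assumption 1 has these zeros, unstable poles and directions. For rational data it can be computed in polynomial time.*

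*(b) For any ordering of the poles, one may take $\Theta=\Theta_1\cdots\Theta_n$ with $\Theta_i=I+(m_{\lambda_i}-1)\Pi_i$. Here $\Pi_i$ is the orthogonal projection onto the line spanned by*
$$(\Theta_1\cdots\Theta_{i-1})(\lambda_i)^T\,V\eta_i .$$

For fixed poles, the product in (b) depends continuously on the lines spanned by the vectors $V\eta_i$. If these lines are coordinate axes, we say that $\lambda_i$ is *taken* by the corresponding input. Then $\Theta=\operatorname{diag}\{m_{S_j}\}$, where $S_j$ is the set of poles taken by input $j$. In that case (2) becomes
$$\frac1{q_j}=\frac1{m_{S_j}(\infty)^2}+(z_j^2-1)\Big(\frac1{m_{S_j}(z_j)}-\frac1{m_{S_j}(\infty)}\Big)^2.\tag{4}$$

The Wonham decomposition for an ordering of the inputs gives each $\lambda_i$ to the first input whose entry in $\eta_i$ is nonzero. For this assignment, (4) is the vertex of the *Wonham hyper-rectangle* of [11, Theorem 2]. The vertex is the limit of $q(v)$ as the ratios of successive $v_j$ in that ordering tend to infinity. The open hyper-rectangle therefore lies in $\mathcal P(G)$. Let $\beta_W(G)$ be the largest volume of these hyper-rectangles, so that $\beta_W(G)\le\beta(G)$.

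## 4 Mean-square Stabilizable Regions

**Theorem 1.** *Let $r\ge2$, $0<\varepsilon<1$ and $N=\lceil3/\varepsilon\rceil$. There are real numbers $z_1,\dots,z_r>1$ and distinct real numbers $\lambda_1,\dots,\lambda_n>1$, with*
$$n\le rN+N^{r-1},\qquad \prod_{i=1}^n\lambda_i<1+\varepsilon,$$
*that have the following property. For every lower set $\mathcal D\subset(0,1)^r$ there is a plant $G_{\mathcal D}$ such that:*

1. *$G_{\mathcal D}$ satisfies Assumption 1, with non-minimum phase zeros $z_j$ and unstable poles $\lambda_i$;*
2. *$\mathcal P(G_{\mathcal D})$ is $\varepsilon$-close to $\mathcal D$;*
3. *its Wonham hyper-rectangles are $\{p\in(0,1)^r:\ p_j<\hat p_j\}$, $j=1,\dots,r$, where $\hat p_j\le\varepsilon$ does not depend on $\mathcal D$.*

The proof is in Appendix B. By Lemmas 2 and 3, it is enough to place finitely many corners. A group of poles near $z_j$ lowers $q_j$ by one grid step for each pole that input $j$ takes. This lets the scaling select $q_1,\dots,q_{r-1}$ freely on a grid.

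The difficulty is to make $q_r$ an arbitrary monotone function of these selections with only one zero in channel $r$. For this we add poles near $z_r$ that input $r$ never takes. When input 1 takes one of them, input 1 is weakened at a neighbouring pole, which may then pass to input $r$. The added poles thus act as switches, and together they evaluate any monotone function.

The theorem limits any description that uses only unstable poles, zeros and Wonham hyper-rectangles. For the data of Theorem 1, an inner bound of this kind must miss $(\varepsilon,1)^r$, as $\mathcal D=\emptyset$ shows. An outer bound must contain $(0,1-\varepsilon)^r$, as $\mathcal D=(0,1)^r$ shows.

The theorem also shows that Assumption 1 does not simplify the shape of the region. The region of any strictly proper LTI plant with $r$ inputs, whatever its zeros and delays, is $\varepsilon$-close to that of a plant in the class.

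The plants constructed are ill conditioned, with poles close to the unit circle and to the zeros. We do not claim that a given set is realized exactly.

**Corollary 1.** *Every plant in Theorem 1 has $\beta_W\le\varepsilon$. For each $b\in(0,1)$, one of them has $|\beta-b|\le r\varepsilon$.*

*Proof.* The first claim follows from part 3. For the second, take $\mathcal D=\{p:\prod_jp_j<b\}$. Shifting a point of $(0,1)^r$ by $\varepsilon\mathbf 1$ within the cube changes its product by at most $r\varepsilon$. A point with a coordinate at most $\varepsilon$ has product at most $\varepsilon$. Now apply both implications of Definition 1. ∎

So the sufficient condition of [11, Corollary 2] has no converse, even an approximate one. This differs from the minimum phase case, where $\beta=\beta_W=\prod_i|\lambda_i|^{-2}$ [11, Theorem 3]. (The arXiv version prints the exponent $-1$; the determinant in its proof gives $-2$.)

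We next show that the construction needs all its zeros and, up to a logarithmic factor, all its poles.

**Theorem 2.** *Let $r\ge2$.*

*(a) Let $G$ be as in Assumption 1, except that at least one $g_j$ is replaced by $1$. Then $\mathcal P(G)$ is not $\frac1{25r}$-close to $\mathcal D_0=\{p:\ \sum_kp_k<r-1\}$.*

*(b) There is $\gamma_r>0$ such that, for every sufficiently small $\varepsilon$, some lower set $\mathcal D$ has the following property. Every plant that satisfies Assumption 1 and whose region is $\varepsilon$-close to $\mathcal D$ has at least*
$$\gamma_r\,\frac{\varepsilon^{-(r-1)}}{\log(1/\varepsilon)}$$
*unstable poles.*

Part (b) allows complex and repeated poles, and it allows the poles and zeros to depend on $\mathcal D$. The proof is in Appendix C. It follows the sign-counting method used in [6] to bound Vapnik–Chervonenkis dimensions.

One might still hope for an efficient formula for $\beta$ that uses the directions as well. The next result rules this out unless P = NP.

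**Theorem 3.** *Fix $c\ge1$. Given a plant satisfying Assumption 1, with rational coefficients written in binary and with $r$ part of the input, it is NP-hard to approximate $\log(1/\beta)$ within a factor $c$. The same holds for $\log(1/\beta_W)$. Both statements hold even when the unstable poles are real and distinct and their directions have entries in $\{0,1\}$.*

The proof, in Appendix D, is a reduction from hitting set. Olshevsky [9] used that problem to prove hardness of minimal controllability. Here the actuators are fixed, and the zeros make it costly to use a channel.

**Example 1.** The gap between $\beta$ and $\beta_W$ already appears with two poles. Take $r=2$ and
$$\lambda_1=2,\quad\lambda_2=-2,\quad z_1=2.1,\quad z_2=-2.1,\quad\eta_1=(\delta,1)^T,\quad\eta_2=(1,\delta)^T .$$
For every $\delta>0$, each Wonham decomposition gives both poles to its first input. By (4), $\beta_W\approx1/4580.2\approx2.18\times10^{-4}$.

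For $\delta=1$, formula (3) gives $1/q_j\approx1+4579.2\,v_j^2/|v|^2$. The product $1/(q_1q_2)$ is concave in $v_1^2/|v|^2$, so $\beta=\beta_W$.

For $v=(1,1)$ and general $\delta$,
$$W(v)=\begin{bmatrix}(1+\delta^2)/3&-2\delta/5\\-2\delta/5&(1+\delta^2)/3\end{bmatrix},\qquad c_1=\begin{bmatrix}-32\delta\\52/41\end{bmatrix},\qquad c_2=\begin{bmatrix}-52/41\\32\delta\end{bmatrix}.$$
At $\delta=0.01$ this gives $q_1=q_2\approx0.1638$. Hence $\beta\ge0.0268$, which is more than $120$ times $\beta_W$.

## 5 Conclusion

For LTI output feedback over at least two packet dropping channels, plants with one non-minimum phase zero per channel produce every lower set as a stabilizable region, up to arbitrarily small error. The unstable poles, zeros and Wonham hyper-rectangles can be held fixed while this happens, so the pole directions are indispensable to any accurate description of the class. The largest blocking probability can be far above the value given by the hyper-rectangles, and its logarithm is NP-hard to approximate when the number of channels varies. It remains open whether the logarithmic factor in Theorem 2(b) can be removed.

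## Appendix A Proofs of Lemmas 2 and 4

**Proof of Lemma 2.** We first show that $T$ comes from an internally stabilizing controller if and only if $(I+T)e_j$ is admissible for channel $j$, for every $j$.

Write $G=M^{-1}Z$, with $M=(zG_0)^{-1}$ and $Z=z^{-1}\operatorname{diag}\{g_j\}$. The matrix $M^{-1}$ is analytic at $\infty$ and at the $z_j$. The matrix $Z^{-1}$ is analytic at all other points of $|z|\ge1$. Put $U=(I-KG)^{-1}K$, so that $T=UG$. Internal stability means that $U$, $T$, $GU$ and $G(I+T)$ lie in $\mathcal{RH}_\infty$.

If $K$ is stabilizing, then $T=UM^{-1}Z$ vanishes at $\infty$, and its $j$-th column vanishes at $z_j$. So the columns of $I+T$ are admissible.

Conversely, suppose they are admissible. Then $Y=TZ^{-1}\in\mathcal{RH}_\infty$. Set $U=YM$ and $K=(I+T)^{-1}U$. Only the stability of $GU$ remains to be checked. In the identity
$$M^{-1}(I+ZY)=G(I+T)Z^{-1},$$
the left side is analytic at $\infty$ and the $z_j$, and the right side is analytic elsewhere in $|z|\ge1$. Hence $I+GU=M^{-1}(I+ZY)M\in\mathcal{RH}_\infty$.

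A nonnegative matrix has spectral radius below one exactly when it strictly decreases some positive row vector. Write that vector as $(v_k^{-2})_k$. Since $T$ is strictly proper, $\rho(\hat T\Sigma)<1$ is then equivalent to
$$v_j^2\,\|V^{-1}(I+T)e_j\|_2^2<1/p_j\qquad(j=1,\dots,r)$$
for some $v>0$. The columns can be chosen independently, which gives the formula for $\mathcal P(G)$.

For (2), write $v_jV^{-1}h=\Theta\varphi$. Admissibility says that $\varphi\in\mathcal{RH}_\infty$ and that $\varphi=\Theta^{-1}e_j$ at $\infty$ and at $z_j$. The cost in (1) is $\|\varphi\|_2^2$. Since $\sum_{s\ge1}z_j^{-2s}=(z_j^2-1)^{-1}$, its minimum is
$$|\varphi(\infty)|^2+(z_j^2-1)\,|\varphi(z_j)-\varphi(\infty)|^2 ,$$
and a rational function attains it.

For (3), the antistable part of $Gh$ is $C(zI-A)^{-1}\sum_kh_k(A)b_k$. By observability, it vanishes exactly when $\sum_kh_k(A)b_k=0$. Write $h=e_j+m_{z_j}t$, where $t_k=\sum_{s\ge1}t_{k,s}z^{-s}$. The constraint becomes
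$$\sum_k\sum_{s\ge1}t_{k,s}A^{-s}b_k=-c_j ,$$
and the cost is $1+v_j^2\sum_{k,s}t_{k,s}^2/v_k^2$. This least squares problem has Gram matrix $W(v)$, which gives (3).

If $g_j=1$, the same arguments apply without the condition at $z_j$. ∎

**Proof of Lemma 4.** (a) Let $A=\operatorname{diag}\{\lambda_i\}$, and let $B_0$ have entries $(\eta_i)_j/g_j(\lambda_i)$. It has no zero row. Hence, for some $s\in[nr]$, the vector $B_0(1,s,\dots,s^{r-1})^T$ has no zero entry and forms a controllable pair with $A$. Ackermann's formula gives $F$ with $A-B_0F$ nilpotent. Put
$$G_0=z^{-1}\big(I+F(zI-A)^{-1}B_0\big).$$
Then $(zG_0)^{-1}=I-F(zI-A+B_0F)^{-1}B_0\in\mathcal{RH}_\infty$. The residue of $G$ at $\lambda_i$ is $\lambda_i^{-1}Fe_i\,\eta_i^T$. It is nonzero, because $Fe_i=0$ would make $\lambda_i$ an eigenvalue of $A-B_0F$. All steps are polynomial-time rational linear algebra.

(b) For $h\in\mathcal{RH}_\infty$, the function $Gh$ is stable exactly when $(V\eta_i)^T(V^{-1}h)(\lambda_i)=0$ for all $i$. The first condition is equivalent to $V^{-1}h\in\Theta_1\mathcal{RH}_\infty$. Substitute this into the second condition, and continue. The vectors defining $\Pi_i$ are nonzero because the poles are distinct. ∎

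## Appendix B Proof of Theorem 1

### B.1 Reduction to finitely many corners

Put $\bar\varepsilon=\varepsilon/3$. Choose
$$1=\pi_0>\pi_1>\dots>\pi_N>\pi_{N+1}=0$$
with all gaps less than $\bar\varepsilon$, and put $s_\ell=1/\pi_\ell-1$ for $\ell\in[N]$. A small perturbation of the uniform grid does this and also makes the ratios $s_\ell/s_{\ell-1}$, $2\le\ell\le N$, distinct.

**Claim.** *There are zeros and poles as in Theorem 1 with the following property. For every coordinatewise nonincreasing $f:[N]^{r-1}\to[N]$, there are directions with all entries positive, and scalings $v^a$ for $a\in[N]^{r-1}$, such that*
$$|q_j(v^a)-\pi_{a_j}|<\bar\varepsilon\qquad(j=1,\dots,r),\qquad\text{where }a_r:=f(a).\tag{B.1}$$

We first deduce the theorem. Given $\mathcal D$, let $f(a)$ be the least $\ell\in[N]$ with $(\pi_{a_1},\dots,\pi_{a_{r-1}},\pi_\ell)\in\mathcal D$, or $N$ if there is none. This function is nonincreasing. Let $G_{\mathcal D}$ be the plant given by the Claim and Lemma 4(a).

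Let $p$ and $p+\varepsilon\mathbf 1$ lie in $(0,1)^r$. Choose $\ell_j\in[N]$ with $p_j+\bar\varepsilon\le\pi_{\ell_j}\le p_j+2\bar\varepsilon$, and put $a=(\ell_1,\dots,\ell_{r-1})$.

- If $p+\varepsilon\mathbf 1\in\mathcal D$, then $(\pi_{\ell_j})_j\in\mathcal D$, so $f(a)\le\ell_r$. By (B.1), $p<q(v^a)$. Hence $p\in\mathcal P(G_{\mathcal D})$.
- If $p\notin\mathcal D$, then $(\pi_{\ell_j})_j\notin\mathcal D$, so $f(a)\ge\ell_r$. By (B.1), $q(v^a)<p+\varepsilon\mathbf 1$. Lemma 3 gives $p+\varepsilon\mathbf 1\notin\mathcal P(G_{\mathcal D})$.

This proves part 2.

All entries of the directions are positive, so every Wonham decomposition gives all unstable poles to its first input. By (4), the hyper-rectangles have the stated form and do not depend on $\mathcal D$. They lie in $\mathcal P(G_\emptyset)$, which misses $(\varepsilon,1)^r$. Thus $\hat p_j\le\varepsilon$, which proves part 3.

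It remains to prove the Claim.

### B.2 Poles and zeros

We say that the point $\coth\xi$ has *position* $\xi>0$. These coordinates are convenient because
$$m_{\coth\xi}(\coth x)=\tanh(\xi-x),\qquad m_{\coth\xi}(\infty)=\tanh\xi .\tag{B.2}$$
The construction has three large parameters $L,\sigma,\tau$, to be chosen in that order. Put $Q=4N^{r-1}$.

*Zeros.* Let $z_j$ have position $jL$. Then $z_j^2-1=\sinh^{-2}(jL)$.

*Level poles.* For $j\in[r]$ and $\ell\in[N]$, the pole $(j,\ell)$ has position $jL+d_{j\ell}$. Here $d_{j\ell}>0$ is defined by
$$\coth^2d_{j1}=s_1\sinh^2(jL),\qquad\coth^2d_{j\ell}=s_\ell/s_{\ell-1}\quad(\ell\ge2).$$
The product telescopes:
$$(z_j^2-1)\prod_{\ell=1}^{k}\coth^2d_{j\ell}=s_k\qquad(k\in[N]).\tag{B.3}$$

*Switch poles* (only for $r\ge3$). Fix a bijection $\iota:[N]^{r-2}\to[N^{r-2}]$. For $2\le\ell\le N$ and $w=(w_1,\dots,w_{r-2})\in[N]^{r-2}$, the pole $\langle\ell,w\rangle$ has position
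$$rL+d_{r\ell}+\iota(w)\,\sigma^{-Q^{w_1}} .$$

*Cluster $j$* consists of the poles $(j,\ell)$, together with the switch poles if $j=r$. For large $L$, and then large $\sigma$, all poles and zeros are distinct. There are at most $rN+N^{r-1}$ poles, and they depend on neither $f$ nor $\tau$.

### B.3 Directions and scalings

Fix $f$. For each switch pole $\langle\ell,w\rangle$, define one more coordinate
$$w_{r-1}=\max\{t\in[N]:\ f(w_1,\dots,w_{r-2},t)\ge\ell\},$$
with $w_{r-1}=0$ if the set is empty.

For $r\ge3$ the directions are as follows, where $\ell\ge2$.

| Pole | Direction |
|---|---|
| $(j,1)$, $j\in[r]$ | $e_j$ |
| $(k,\ell)$, $2\le k\le r-1$ | $e_k+\tau^{\ell-1/2}e_r$ |
| $\langle\ell,w\rangle$ | $e_1+\sum_{k=2}^{r-1}\tau^{-w_k-k/r}e_k$ |
| $(1,\ell)$ | $e_1+\sigma^{Q^{\ell-1}}e_r$ |
| $(r,\ell)$ | $e_1+e_r$ |

For $r=2$ the second and third rows are absent. In the last row we then use $\sigma^{-\omega_\ell}e_1+e_2$, where
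$$\omega_\ell=\sum_{t\in[N]:\ f(t)\ge\ell}Q^t .$$

The scalings are
$$v^a=\big(\sigma^{Q^{a_1}/2},\ \tau^{a_2},\ \dots,\ \tau^{a_{r-1}},\ 1\big).$$
Call the poles in the first three rows *early*, and the others *late*. In Lemma 4(b), list the early poles first.

### B.4 Three limits

Fix $f$ and $a$, and let $V$ be the diagonal matrix of $v^a$.

*Step 1: $\tau\to\infty$.* The line $V\eta$ of each early pole tends to a coordinate axis:

- The pole $(j,1)$ is taken by input $j$.
- The pole $(k,\ell)$ is taken by input $k$ if $\ell\le a_k$, and by input $r$ otherwise.
- For $\langle\ell,w\rangle$, the exponents $a_k-w_k-k/r$ are nonzero and distinct. This pole is taken by input 1 if $a_k\le w_k$ for all $2\le k\le r-1$. Otherwise it is taken by one of the inputs $2,\dots,r-1$.

No switch pole is taken by input $r$.

For $r\ge3$, let $\omega_\ell$ be the sum of $Q^{w_1}$ over the poles $\langle\ell,w\rangle$ taken by input 1. For all $r\ge2$ we claim that
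$$f(a)\ge\ell\ \Rightarrow\ \omega_\ell\ge Q^{a_1},\qquad\quad f(a)<\ell\ \Rightarrow\ \omega_\ell\le Q^{a_1}/4 .\tag{B.4}$$

Suppose $r\ge3$. If $f(a)\ge\ell$, then $w=(a_1,\dots,a_{r-2})$ has $w_{r-1}\ge a_{r-1}$. So $\langle\ell,w\rangle$ is taken by input 1 and contributes $Q^{a_1}$.

Now let $f(a)<\ell$, and let $\langle\ell,w\rangle$ be taken by input 1. Then $w_{r-1}\ge a_{r-1}\ge1$, so $f(w_1,\dots,w_{r-1})\ge\ell>f(a)$. Since $f$ is nonincreasing and $w_k\ge a_k$ for $k\ge2$, we must have $w_1<a_1$. Hence $\omega_\ell\le N^{r-2}Q^{a_1-1}\le Q^{a_1}/4$.

For $r=2$, the sum defining $\omega_\ell$ contains the term $t=a_1$ in the first case. It contains only terms $t<a_1$ in the second. This proves (B.4).

The lines $V\eta$ of the late poles do not depend on $\tau$. By Lemma 4(b) and continuity,
$$\Theta\to\Delta_\sigma\,\Theta'_\sigma .$$
Here $\Delta_\sigma$ is diagonal, and its $j$-th entry is the product of $m_\lambda$ over the early poles taken by input $j$. The factor $\Theta'_\sigma$ is the product of Lemma 4(b) for the late poles alone, with $\Delta_\sigma(\lambda)V\eta$ in place of $V\eta$.

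*Step 2: $\sigma\to\infty$.* The late poles do not move, and each vector $\Delta_\sigma(\lambda)V\eta$ lies in the span of $e_1$ and $e_r$. The $r$-th entry of $\Delta_\sigma$ does not depend on $\sigma$ and is nonzero at every late pole.

At the pole $(1,\ell)$, the first entry of $\Delta_\sigma$ has a nonzero limit. The ratio of the first to the last component of $\Delta_\sigma(\lambda)V\eta$ is therefore asymptotic to a nonzero constant times
$$\sigma^{Q^{a_1}/2-Q^{\ell-1}} .$$
As $Q>2$, this pole is taken in the limit by input 1 if $\ell\le a_1$, and by input $r$ otherwise.

At the pole $(r,\ell)$, each $\langle\ell,w\rangle$ taken by input 1 contributes a factor $\tanh\big(\iota(w)\sigma^{-Q^{w_1}}\big)$ to the first entry of $\Delta_\sigma$, by (B.2). All other factors have nonzero limits, because the $d_{r\ell}$ are distinct. The ratio is thus asymptotic to a nonzero constant times
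$$\sigma^{Q^{a_1}/2-\omega_\ell} .$$
For $r=2$ this follows directly from the choice of direction. By (B.4), the pole is taken in the limit by input $r$ if $\ell\le f(a)$, and by input 1 otherwise.

Hence $\Theta'_\sigma$ tends to a diagonal matrix. The switch poles converge to points different from $\infty$ and from the $z_j$, so $\Delta_\sigma^{-1}$ converges at the points used in (2).

After both limits, $1/q_j(v^a)$ is therefore given by (4), with $S_j$ counted with multiplicity. Moreover, for every $j\in[r]$,

> the poles of cluster $j$ that belong to $S_j$ are exactly $(j,1),\dots,(j,a_j)$.

*Step 3: $L\to\infty$.* The number of poles is fixed and all positions tend to infinity. So $m_{S_j}(\infty)\to1$, $z_j^2-1\to0$, and the product of all the poles tends to one.

By (B.2), a pole outside cluster $j$ contributes to $m_{S_j}(z_j)$ a factor tending to $\pm1$. Thus (B.3) gives
$$(z_j^2-1)\,m_{S_j}(z_j)^{-2}\to s_{a_j}.$$
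The right side of (4) tends to $1+s_{a_j}=1/\pi_{a_j}$.

*Choice of parameters.* There are finitely many pairs $(f,a)$. Choose $L$, then $\sigma$, then $\tau$, so that each of the three limits causes an error below $\bar\varepsilon/4$ in every $q_j(v^a)$, for all pairs at once. Take $L$ large enough that the product of the poles is also below $1+\varepsilon$.

Finally, replace every zero entry of every direction by a small positive number. By continuity, (B.1) still holds. This proves the Claim and the theorem. ∎

## Appendix C Proof of Theorem 2

**Part (a).** Let $\Lambda$ be the product of the moduli of the unstable poles. Since $\Theta$ is inner, $\Theta(\infty)$ is a contraction, and $|\det\Theta(\infty)|=1/\Lambda$. The singular values of $\Theta(\infty)^{-1}$ are thus at least one and have product $\Lambda$.

Let $g_j=1$. For every $v$, formula (2) and Hadamard's inequality give
$$\prod_kq_k(v)\le\Lambda^{-2}\le q_j(v).\tag{C.1}$$

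Put $\varepsilon=1/(25r)$ and suppose $\mathcal P(G)$ is $\varepsilon$-close to $\mathcal D_0$. Then $(1-1/r-2\varepsilon)\mathbf 1\in\mathcal P(G)$. By (C.1),
$$\Lambda^{-2}>(1-1/r-2\varepsilon)^r\ge\tfrac14-2r\varepsilon=0.17 .$$

The point with $j$-th coordinate $\varepsilon/2$ and all other coordinates $1-3\varepsilon$ also lies in $\mathcal P(G)$. By (C.1), its $j$-th coordinate can be raised to $0.17$ without leaving $\mathcal P(G)$. Subtracting $\varepsilon\mathbf 1$ must then give a point of $\mathcal D_0$. But that point has coordinate sum
$$r-1+0.17-(4r-3)\varepsilon>r-1 ,$$
a contradiction.

**Part (b).** We use two standard results on real polynomials. The implied constants are absolute.

1. *Collins' projection* [3, Chapters 5 and 11]. Take $s\ge2$ polynomials of degree at most $d$ in $(\theta,x)$, with $x$ scalar. There are $(sd)^{O(1)}$ polynomials in $\theta$, of degree $O(d^2)$, with the following property. Over any connected semialgebraic set on which they have constant signs, the cylinder splits into connected semialgebraic cells. Each cell projects onto that set, and the original polynomials have constant signs on it.
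2. *Counting cells* [2, Theorem 2.17]. The sign conditions of $s$ polynomials of degree at most $d$ in $k$ variables have at most $O(sd)^k$ connected components in total.

Let $k_0=\lfloor1/(3\varepsilon)\rfloor-1$ and
$$X=\Big\{3\varepsilon a:\ a\in[k_0]^r,\ \sum_ja_j=k_0\Big\}.$$
For fixed $r$, its size $\nu=\binom{k_0-1}{r-1}$ is of order $\varepsilon^{-(r-1)}$. For $Y\subset X$, put
$$\mathcal D_Y=\{p\in(0,1)^r:\ p\le y+\varepsilon\mathbf 1\text{ for some }y\in Y\}.$$

If $\mathcal P(G)$ is $\varepsilon$-close to $\mathcal D_Y$, then $\mathcal P(G)\cap X=Y$. Indeed, $Y\subset\mathcal P(G)$ by Definition 1. Conversely, $x\in\mathcal P(G)\cap X$ implies $x\le y+2\varepsilon\mathbf 1$ for some $y\in Y$. The grid spacing gives $x\le y$, and the equal coordinate sums give $x=y$.

It remains to count the sets $\mathcal P(G)\cap X$ for plants with $n\ge1$ unstable poles. Below, constants depend only on $r$.

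Take $A$ in real Jordan form, which has at most five nonzero diagonals. Then $(A,B,z_1,\dots,z_r)$ is described by a vector $\theta$ of $O(n)$ real parameters. By Cramer's rule, the entries of $W_k$ and $c_j$ are rational in $\theta$, with degrees polynomial in $n$. They have the common nonzero denominator
$$\det(A\otimes A-I)\prod_j\det(A-z_jI).$$

By (3), $x\in\mathcal P(G)$ exactly when some $v>0$ satisfies
$$x_j\big(\det W(v)+v_j^2\,c_j^T\operatorname{adj}(W(v))\,c_j\big)<\det W(v),\qquad j=1,\dots,r .$$
Multiply by an even power of the denominator. Together with $v>0$, this gives $2r$ polynomial inequalities in $(\theta,v)$, with degrees polynomial in $n$.

Apply Collins' projection $r$ times to eliminate $v$. For each $x\in X$ we obtain $(n+1)^{O(1)}$ polynomials in $\theta$, of degree $(n+1)^{O(1)}$. Solvability in $v$ is constant on each connected component of each of their sign conditions.

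Collect these polynomials over all $x\in X$ and apply the second result. There are at most $(\nu(n+1))^{O(n)}$ sets $\mathcal P(G)\cap X$. A stable plant gives only the set $X$.

Suppose every $\mathcal D_Y$ can be approximated with at most $n$ unstable poles. Summing over the possible orders gives
$$2^\nu\le(\nu(n+1))^{O(n)} .$$
Thus either $n\ge\nu$, or $n$ is at least a constant times $\nu/\log\nu$. ∎

## Appendix D Proof of Theorem 3

Given nonempty sets $E_1,\dots,E_t\subset[r-1]$, let $\kappa$ be the least size of a set meeting all of them. This is set cover in dual form, and approximating $\kappa$ within any constant factor is NP-hard [4]. Note that $1\le\kappa<r$.

Put $n=r-1+t$, $R=6r^2$, $H=R^{4n}$ and $z_j=2j$. Use Lemma 4(a) with the following $n$ poles:

- $\lambda_k=2k+1/H$, with direction $e_k+e_r$, for $k\in[r-1]$;
- $\lambda'_i=2r+i/(tH^r)$, with direction $e_r+\sum_{k\in E_i}e_k$, for $i\in[t]$.

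All these numbers have polynomial bit length. We show that
$$H^{-2\kappa-1}\le\beta_W\le\beta\le H^{-2\kappa}.\tag{D.1}$$
Then $\log_H(1/\beta)$ and $\log_H(1/\beta_W)$ both lie in $[2\kappa,3\kappa]$, and the theorem follows.

*Upper bound.* For a positive definite matrix $W$, one has $c^TW^{-1}c\ge(e_i^Tc)^2/W_{ii}$. Apply this in (3) to a pole $\lambda$ with direction $\eta$:
$$\frac1{q_j(v)}\ \ge\ (\lambda^2-1)\,\frac{(e_j^TV\eta)^2}{|V\eta|^2}\,\frac{(\lambda z_j-1)^2}{(\lambda-z_j)^2}.\tag{D.2}$$

Given $v$, let $I=\{k<r:\ v_k\ge v_r\}$. For $k\in I$, use (D.2) with $j=k$ and $\lambda=\lambda_k$. The middle factor is at least $1/2$, so $q_k(v)\le H^{-2}$. If $I$ meets every $E_i$, then $|I|\ge\kappa$ and $\prod_jq_j(v)\le H^{-2\kappa}$.

Otherwise $I$ misses some $E_i$. Use (D.2) with $j=r$ and $\lambda=\lambda'_i$. The middle factor is at least $1/r$, while $\lambda^2-1\ge r$ and $|\lambda-z_r|\le H^{-r}$. Hence $q_r(v)\le H^{-2r}\le H^{-2\kappa}$.

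In both cases the product of the coordinates of $q(v)$ is at most $H^{-2\kappa}$. Lemma 2 gives $\beta\le H^{-2\kappa}$.

*Lower bound.* Let $I$ be a hitting set of size $\kappa$. Order the inputs with $I$ first, then $r$, then the rest. In this Wonham decomposition, every $\lambda'_i$ goes to an input in $I$. The pole $\lambda_k$ goes to input $k$ if $k\in I$, and to input $r$ otherwise.

Let input $j$ receive the set $S_j$ of $n_j$ poles. Put $\chi_j=1$ for $j\in I$ and $\chi_j=0$ otherwise. Every pole in $S_j$ is at distance at least one from $z_j$, except $\lambda_j$ when $j\in I$. Also, $\lambda$, $\lambda z_j-1$ and $z_j^2-1$ are at most $R$ for all poles and zeros. Therefore
$$|m_{S_j}(\infty)|^{-1}\le R^{n_j},\qquad |m_{S_j}(z_j)|^{-1}\le R^{n_j}H^{\chi_j}.$$
By (4), the vertex $\hat p$ of this hyper-rectangle satisfies
$$1/\hat p_j\le5R^{2n_j+1}H^{2\chi_j}\le R^{2n_j+2}H^{2\chi_j}.$$
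Multiplying over $j$ and using $r\le n$ gives
$$1/\beta_W\le R^{2n+2r}H^{2\kappa}\le H^{2\kappa+1}.$$
This proves (D.1). ∎
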